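\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\be}{\bar\epsilon}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\dist}{dist}

\title{The Trade-off between Model Degree and Evaluation Complexity for Convex and Sums-of-Squares Taylor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sub-problem of a tensor method becomes a semidefinite program once the Taylor model is regularized until it is sum-of-squares (SoS) convex. Cartis and Zhu proved that such a method finds an $\epsilon$-stationary point of a smooth nonconvex function in $\mathcal O(\epsilon^{-2})$ evaluations, whereas nonconvex models of order $p$ need only $\mathcal O(\epsilon^{-(p+1)/p})$. We study how much of this gap can be closed while the model stays convex. Consider deterministic methods that minimize a convex polynomial of degree at most $d$ which majorizes the Taylor polynomial of order $p\ge4$ and touches it at the iterate, accept steps by the usual ratio test, and evaluate derivatives only at accepted points. On functions with bounded derivatives in unrestricted dimension, they need
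$$\Omega\big(\epsilon^{-4/3}d^{-2/3}+\epsilon^{-5/4}\big)$$
iterations. For every $d\ge\log(1/\epsilon)$, we attain this bound up to logarithmic factors with SoS-convex models, counting evaluations and not arithmetic. The first term is forced already in three variables. Hence no method of this kind with fixed degree improves on the third-order exponent $4/3$, and for $p\ge5$ no degree gives the optimal rate. We also show that the bound of Cartis and Zhu is sharp for their algorithm.
\end{abstract}

\section{Introduction}
We are concerned with approximate stationary points of the problem
$$\min_{x\in\R^n}f(x),$$
where $f$ is smooth, bounded below and possibly nonconvex. The goal is an iterate with $\|\nabla f(x_k)\|\le\epsilon$. A method of order $p$ computes its steps from
$$T_p(x_k,s):=f(x_k)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x_k)[s]^j .$$
The adaptive regularization method AR$p$ adds a multiple of $\|s\|^{p+1}$ to $T_p$ and needs $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations \cite{BGMST}. This rate is optimal \cite{CDHS}, but the models are nonconvex polynomial-like functions that are difficult to minimize.

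One remedy is to make the model convex. Nesterov \cite{Nes} did so for convex objectives. Ahmadi, Chaudhry and Zhang \cite{ACZ} regularized $T_p$ until it is SoS-convex, so that for fixed degree the step comes from a semidefinite program (SDP) of size polynomial in $n$. Cartis and Zhu \cite{CZ} combined these models with adaptive regularization and proved the bound $\mathcal O(\epsilon^{-2})$ for nonconvex $f$, for every $p\ge3$. They left open how far the bound can be improved. Their model has a radial regularizer and degree at most $p+2$. One might hope that a better regularizer, or a larger SDP, recovers the rate of AR$p$.

We allow every nonnegative regularizer that vanishes at the origin and makes the model convex, and we measure the model only by its degree $d$. Section \ref{sec:model} defines this class of methods. There are three contributions.
\begin{enumerate}
\item For $p\ge4$, a method of degree $d$ needs $\Omega(\epsilon^{-4/3}d^{-2/3})$ iterations on an explicit function of three variables, even if it knows the function (Theorem \ref{thm:degree}). An exponent $\alpha<4/3$ therefore requires degree $\Omega(\epsilon^{-(4-3\alpha)/2})$.
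\item This dependence on $d$ is correct. For $p\ge4$ and $d\ge\log(1/\epsilon)$, we construct a method with SoS-convex models that needs $\mathcal O(\epsilon^{-4/3}d^{-2/3}+\epsilon^{-5/4})$ iterations up to logarithmic factors, on all functions with bounded derivatives and in every dimension (Theorem \ref{thm:upper}). The method may be expensive to run.
\item The two ends of the range are also determined. Radial regularizers need $\Omega(\epsilon^{-2})$ iterations when the models have unique minimizers, so the bound of \cite{CZ} is sharp (Theorem \ref{thm:radial}). In high dimension and for $p\ge4$, deterministic methods need $\Omega(\epsilon^{-5/4})$ iterations whatever the degree (Theorem \ref{thm:any}).
\end{enumerate}

Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:upper} the upper bound. Section \ref{sec:concl} lists what remains open. Appendix \ref{app} constructs the SoS-convex models.

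Regarding other work, the lower bounds of \cite{CDHS,CGT} have exponent $(p+1)/p$ and do not distinguish convex from nonconvex models. Ter Voert and de Klerk \cite{tVdK} extend the method of \cite{ACZ} to constraints. They also find the best constant, of order $d^{-2}$, in an endpoint inequality for polynomials used in \cite{ACZ}, and a related endpoint effect produces the factor $d^2$ in Lemma \ref{lem:decrease}. The SDP-based method of \cite{CaiZCZ} has an $\mathcal O(\epsilon^{-2})$ bound, and \cite{ZC26,CZ26} obtain exact SDPs for sufficiently regularized models. These three papers use nonconvex models, to which our lower bounds do not apply. Our examples borrow three known ideas. One is the hard case of the trust-region sub-problem \cite{MS}. Another is that a curved valley forces a descent path to have many straight segments, as Jarre \cite{Jarre} showed for Nesterov's Chebyshev--Rosenbrock function. The last is to hide a chain of directions by a resisting oracle \cite{NY,CDHS}. We know of no earlier bound for nonconvex optimization that trades the degree of a convex model against the number of evaluations.

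\section{Convex Taylor Models with a Ratio Test}\label{sec:model}

This section describes the functions and the methods, and states the main result. Fix $p\ge3$ and $\eta\in(0,1)$. Vectors carry the Euclidean norm and tensors the induced norm.

\begin{assumption}\label{ass}
The function $f:\R^n\to\R$ is $p$ times differentiable, $f(0)-\inf f\le1$, $\|\nabla^jf(x)\|\le1$ for all $x$ and $1\le j\le p$, and $\nabla^pf$ is $1$-Lipschitz.
\end{assumption}

\noindent We write $\F_p$ for the set of these functions, over all $n$. They satisfy the assumptions of \cite{CZ} with constants independent of $\epsilon$.

\begin{tcolorbox}[breakable,enhanced,title=Convex Taylor method of order $p$ and degree $d\le\infty$]
Set $x_0=0$. At iteration $k$, the method knows $f$ and its derivatives up to order $p$ at $x_0,\dots,x_k$, and the values of $f$ at earlier trial points.

\textbf{Step 1: Termination.} Stop if $\|\nabla f(x_k)\|\le\epsilon$.

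\textbf{Step 2: Model and step.} By any deterministic rule, choose a convex function $m_k:\R^n\to\R$ with
$$m_k\ge T_p(x_k,\cdot),\qquad m_k(0)=f(x_k),$$
and a minimizer $s_k$ of $m_k$. If $d<\infty$, then $m_k$ must be a polynomial of degree at most $d$.

\textbf{Step 3: Ratio test.} If $f(x_k)-f(x_k+s_k)>\eta\,[f(x_k)-T_p(x_k,s_k)]$, set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$.
\end{tcolorbox}

\begin{remark}\textbf{(Scope)}
Algorithm 1 of \cite{CZ} is of this form, with $d\le p+2$, for every choice of its Hessian shift and regularization weight. AR$p$ uses the same information and the same test, but its models are not convex.
\end{remark}

Convexity of $m_k$ gives, for every such method,
\begin{equation}\label{eq:vis}
T_p(x_k,\lambda s_k)\le m_k(\lambda s_k)\le f(x_k)\quad(0\le\lambda\le1),\qquad f(x_{k+1})\le f(x_k).
\end{equation}
Let $\mathcal N_{p,d}(\epsilon)$ be the smallest worst-case number of iterations on $\F_p$ among these methods. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and $\eta$ and may change from line to line. The tolerance $\epsilon$ is below a constant of the same kind.

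\begin{tcolorbox}
\begin{theorem}\label{thm:main}\textbf{(Degree against evaluations)}
Let $p\ge4$. For every $d\le\infty$,
$$\mathcal N_{p,d}(\epsilon)\ge c\,\big(\epsilon^{-4/3}d^{-2/3}+\epsilon^{-5/4}\big).$$
If $d\ge\log(1/\epsilon)$, then
$$\mathcal N_{p,d}(\epsilon)\le C\,\big(\epsilon^{-4/3}d^{-2/3}+\epsilon^{-5/4}\big)\log^{14}(1/\epsilon),$$
and this is attained with SoS-convex polynomial models.
\end{theorem}
\end{tcolorbox}

\noindent The theorem combines Theorems \ref{thm:degree}, \ref{thm:any} and \ref{thm:upper}. Table \ref{tab} illustrates it.

\begin{table}[h]
\centering
\caption{\small Exponent of $1/\epsilon$ in the best worst-case bound for $p\ge4$, ignoring logarithms.}\label{tab}
\begin{tabular}{|l|c|}\hline
Models & Exponent\\\hline
Radial and convex, as in \cite{CZ} & $2$\\
Convex, of fixed degree & at least $4/3$\\
Convex, of degree $\log(1/\epsilon)$ & $4/3$\\
Convex, of degree $\epsilon^{-b}$ with $0<b\le1/8$ & $(4-2b)/3$\\
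Convex, unrestricted & $5/4$\\
Nonconvex \cite{BGMST,CDHS} & $(p+1)/p$\\\hline
\end{tabular}
\end{table}

We use the following standard facts.
\begin{itemize}
\item A polynomial $m$ is \emph{SoS-convex} if $y^T\nabla^2m(s)y$ is a sum of squares in $(s,y)$. Convex quadratics, convex univariate polynomials and even powers of the norm have this property. It is preserved by sums and linear substitutions.
\item Let $\Ch_\nu$ be the Chebyshev polynomial of degree $\nu$. If $\deg\pi\le\nu$ and $|\pi|\le1$ on $[-1,1]$, then $|\pi(t)|\le|\Ch_\nu(t)|$ for $|t|\ge1$. Moreover $|\pi'|\le\nu^2$ on $[-1,1]$, which is Markov's inequality \cite{Riv}.
\item The norm of a symmetric tensor $T$ of order $j$ equals $\max_{\|e\|=1}|T[e]^j|$ \cite{Ban}.
\end{itemize}

\section{Lower Bounds on the Number of Iterations}\label{sec:lower}

Fix a $C^\infty$ function $\cp_0$ with $0\le\cp_0'\le1$ that equals $t$ for $t\le0$ and is constant for $t\ge1$. Put $\cp_A(t)=A+\cp_0(t-A)$. Its derivatives are bounded independently of $A$.

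The functions below satisfy Assumption \ref{ass} with $1$ replaced by $C$, and their gradients at the relevant iterates have norm at least $c\epsilon$. Dividing $f$ by $C$ and renaming $\epsilon$ then gives the stated results.

\subsection{Radial Regularization}

\begin{theorem}\label{thm:radial}\textbf{(Sharpness of $\epsilon^{-2}$)}
Let $p\ge3$. There is $f\in\F_p$ on $\R^2$ on which every convex Taylor method needs $c\epsilon^{-2}$ iterations, provided that its models have the form $T_p(x_k,s)+r_k(\|s\|)$ and have unique minimizers. This includes Algorithm 1 of \cite{CZ}.
\end{theorem}

\begin{proof}
Let $f(t,y)=-2\epsilon\cp_{1/\epsilon}(t)-\frac12\cp_1(y^2)$. At an iterate $(t,0)$ with $t<1/\epsilon$, the gradient has norm $2\epsilon$ and $T_p=f(x_k)-2\epsilon s_t-s_y^2/2$. The function $\psi(u)=r_k(|u|)-u^2/2=m_k(0,u)-f(x_k)$ is convex and even, so it is nondecreasing for $u\ge0$. We have
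$$m_k(s)=f(x_k)-2\epsilon s_t+s_t^2/2+\psi(\|s\|).$$
The unique minimizer therefore has $s_y=0$ and $s_t\le2\epsilon$. Reaching $t\ge1/\epsilon$ takes at least $\epsilon^{-2}/2$ iterations. The models of \cite{CZ} are coercive convex polynomials, so their minimizers are unique.
\end{proof}

\subsection{Models of Degree $d$}

A convex polynomial of low degree cannot be nearly constant on a segment and rise steeply just outside it. The next lemma turns this into a lower bound on the predicted decrease. A method must then pay for each long step with a decrease in $f$, of which only a bounded total is available.

\begin{lemma}\label{lem:decrease}\textbf{(Forced decrease)}
Let $s$ be the step of a method of degree $d<\infty$ at $x$. Put $\Phi(\lambda)=T_p(x,\lambda s)-f(x)$ and $E=-\Phi(1)$. For $j\in\{2,4\}$,
$$\min_{[-1,2]}\Phi^{(j)}\le Cd^2E .$$
\end{lemma}

\begin{proof}
The polynomial $\mu(\lambda)=m(\lambda s)-f(x)$ satisfies $-E\le\mu(1)\le\mu\le0$ on $[0,1]$. Put $h=d^{-2}$. On $[-h,1+h]$ we have $|\mu|\le E\Ch_d(1+2h)\le e^2E$. Since $\Phi\le\mu$,
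$$\Phi(-h)\le e^2E,\quad\Phi(0)=0,\quad\Phi(\tfrac12)\le0,\quad\Phi(1)=-E,\quad\Phi(1+h)\le e^2E.$$
The weights of the divided difference on these five nodes have signs $+,-,+,-,+$. Those at $-h$, $1$ and $1+h$ have size at most $2/h$. So this divided difference is at most $2(2e^2+1)E/h$. In the same way, the divided difference on the nodes $-h,0,1$ is at most $e^2E/h$. A divided difference of order $j$ equals $\Phi^{(j)}/j!$ at some intermediate point.
\end{proof}

For $x=(t,y)\in\R\times\R^2$, define
$$\gamma(t)=(\cos t-1,\sin t),\qquad W(x)=\|y-\gamma(t)\|^2 .$$
The zero set of $W$ is a helix through the origin.

\begin{lemma}\label{lem:helix}
Let $p\ge4$. There are constants $c_0,r_0\in(0,1)$ with the following property. If $W(x)\le r_0^2$ and $\|u\|=1$, then for some $j\in\{2,4\}$, both $F(r)=W(x+ru)$ and its Taylor polynomial of order $p$ at $0$ have $j$th derivative at least $c_0$ on $[-r_0,r_0]$.
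\end{lemma}

\begin{proof}
First let $x$ lie on the helix. Then $F=\|w\|^2$, where $w(r)=y+ru_y-\gamma(t+ru_t)$ and $w(0)=0$. Thus $F''(0)=2\|w'(0)\|^2$. If this vanishes, then $u_t^2=1/2$ and $F^{(4)}(0)=6\|w''(0)\|^2=6u_t^4=3/2$. The function $W$ is invariant under the screw motions that slide the helix along itself. By compactness of the unit sphere, $\max\{F''(0),F^{(4)}(0)\}\ge c$ for all such $x$ and $u$. All derivatives of $W$ are bounded near the helix, so the claim holds for small $r_0$.
\end{proof}

\begin{tcolorbox}
\begin{theorem}\label{thm:degree}\textbf{(Lower bound for degree $d$)}
Let $p\ge4$. There is $f\in\F_p$ on $\R^3$ such that, for every $d<\infty$, every convex Taylor method of degree $d$ needs $c\,\epsilon^{-4/3}d^{-2/3}$ successful iterations on $f$. This holds however the models are chosen, even with full knowledge of $f$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
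Let $\omega\in(0,r_0^2/2)$ be a constant fixed below, let $\epsilon\le\omega$, and put
$$f(t,y)=\cp_1(W(t,y))-\epsilon\cp_{\omega/\epsilon}(t).$$
Its derivatives are bounded, $f(0)=0$ and $f\ge-2\omega$. By \eqref{eq:vis}, every iterate has $W\le2\omega$. Near an iterate $x$ with $t<\omega/\epsilon$ we have $f=W-\epsilon t$. The derivative of $f$ along $(1,\gamma'(t))$ is then $-\epsilon$, so $\|\nabla f(x)\|\ge\epsilon/\sqrt2$. It suffices to count the successful steps $s$ taken from such iterates before $t$ reaches $\omega/\epsilon$. Apply Lemma \ref{lem:helix} with $u=s/\|s\|$.

\emph{The steps are short.} Fix $r_1\le r_0/2$ and suppose $\|s\|\ge r_1$. By \eqref{eq:vis} and Taylor's theorem,
$$0\le F(r)\le3\omega+Cr_1^5\qquad(0\le r\le r_1).$$
The $j$th finite difference of $F$ with spacing $r_1/j$ is at least $c_0(r_1/4)^4$ and at most $16(3\omega+Cr_1^5)$. We choose $r_1$, and then $\omega$, so small that this is impossible. Hence $\|s\|<r_0/2$.

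\emph{Each step has a cost.} Since $2\|s\|\le r_0$, Lemma \ref{lem:helix} gives $\Phi^{(j)}\ge c_0\|s\|^j\ge c_0\|s\|^4$ on $[-1,2]$. By Lemma \ref{lem:decrease} and the ratio test,
$$f(x)-f(x+s)\ge\eta E\ge c\,\|s\|^4/d^2 .$$
Summing over the $K$ steps gives $\sum\|s_k\|^4\le Cd^2$. By H\"older's inequality,
$$\omega/\epsilon\le\sum\|s_k\|\le K^{3/4}(Cd^2)^{1/4},$$
which is the claim.
\end{proof}

\subsection{Models of Arbitrary Degree}

With unrestricted models, a method can stay high on the walls of a valley, where the sublevel set is wide. To prevent this, we alternate two kinds of gate along the valley. At an odd gate the valley is flat, and the method must descend to its floor to learn a hidden direction. At an even gate the valley is curved, and the method must pass it at the low level it has just accepted.

\begin{theorem}\label{thm:any}\textbf{(Lower bound for every degree)}
Let $p\ge4$. For every convex Taylor method with $d\le\infty$, there is $f\in\F_p$ in dimension $\mathcal O(\epsilon^{-5/4})$ on which it needs $c\epsilon^{-5/4}$ iterations.
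\end{theorem}

\begin{proof}
\textbf{The function.} Let $N$ be the largest odd integer at most $1/\epsilon$, and put $t_i=10i$. Choose smooth $20$-periodic functions $\gamma$ and $\varrho$, with $0\le\varrho\le1$, such that for $|t-t_i|\le4$:
\begin{itemize}
\item $\varrho(t)=0$ if $i$ is odd;
\item $\varrho(t)=1$ and $\gamma(t)=(t-t_i)^2$ if $i$ is even.
\end{itemize}
Write $x=(t,v,\xi)\in\R\times\R\times\R^{n-2}$ and $w=v-\gamma(t)$. With $\psi''=\varrho$, put
$$W(t,w)=\psi(t+w)+\psi(t-w)-2\psi(t)\ge0 .$$
Then $W_w=\int_{t-w}^{t+w}\varrho$ has the sign of $w$, and $W_t=\int_t^{t+w}\varrho-\int_{t-w}^t\varrho$ satisfies $|W_t|\le|W_w|$. If $|t-t_i|+|w|\le4$, then $W=0$ for odd $i$ and $W=w^2$ for even $i$.

Let $B(\tau)=e^{-1/\tau}/(e^{-1/\tau}+e^{-1/(1-\tau)})$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. We have $B'\ge8B(1-B)$, so $B'\ge4B$ wherever $B\le\frac12$. Put $\chi(h)=1-B(h-1)$ and $\beta(\tau)=B(\tau+1)B(2-\tau)$. For orthonormal $e_1,\dots,e_N\in\R^{n-2}$, let $\xi_i=e_i^T\xi$ and $r_i=(\xi_i-\sqrt{62})^2$. Define
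\begin{gather*}
h=\cp_{60}(w^2)+\sum_{i=1}^NB(t-t_i)\cp_{60}(r_i),\qquad h^*=60\sum_{i=1}^NB(r_i-63),\\
G=-\cp_{10N+5}(t)+h+h^*-\mu\,\chi(h)\sum_{i=1}^N\beta(t-t_i)e^{-r_i},\qquad f=\cp_1(W)+\epsilon G .
\end{gather*}
The constant $\mu\in(0,1)$ satisfies $\mu|\chi'|\le1$ and $\mu|\beta'|\le\frac14$.

\textbf{Smoothness.} The function $W$ is periodic in $t$ and tends to infinity with $|w|$, so $\cp_1(W)$ has bounded derivatives. Near any point, at most one $B(t-t_i)$ is nonconstant and at most one $\beta(t-t_i)$ is nonzero. The other terms of $h$ and $h^*$ depend on separate orthonormal coordinates. So the derivatives of $h$ and $h^*$ of orders $2,\dots,p+1$ are at most $C$. Both functions are nonnegative, which gives $\|\nabla h\|^2\le Ch$ and $\|\nabla h^*\|^2\le Ch^*$. Since $\chi(h)=0$ for $h\ge2$, the derivatives of $G$ of orders $2,\dots,p+1$ are at most $C$, and
\begin{equation}\label{eq:gradG}
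\|\nabla G\|^2\le C(1+h+h^*)\le CN .
\end{equation}
Also $f(0)=0$ and $f\ge-C$. Thus $f$ obeys Assumption \ref{ass} up to a constant.

\textbf{The resisting oracle.} We run $K$ iterations, with $n=N+K+3$. Let
$$\mathcal H_i=\{x:\ |t-t_i|\le2,\ h\le2\}.$$
These sets are closed and disjoint. Near a point outside $\mathcal H_i$ with $\xi_i=0$, the function $f$ does not depend on $\xi_i$.

We leave $e_i$ undetermined, and answer as if $\xi_i=0$, until the first index $k_i$ with $x_{k_i}\in\mathcal H_i$. We then choose $e_i$ orthogonal to the vectors already chosen and to the $\xi$-parts of all trial points so far. The remaining vectors are chosen in the same way at the end, and for them we put $k_i=\infty$. All answers are consistent with the final $f$, because derivatives are requested only at iterates. Moreover $\xi_i=0$ at $x_k$ for all $k\le k_i$. A point of $\mathcal H_i$ has $r_j\le2$ for all $j<i$, so the finite $k_i$ occur in the order $k_1<k_2<\cdots$.

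\textbf{The iterates stay near the floor.} Let $i$ be odd. At $x_{k_i}$ we have $W=0$, $h^*=0$ and $h\le2$, so $f(x_{k_i})\le\epsilon(4-t_i)$. This also holds for $i=-1$ if we set $k_{-1}=0$. Let $i\le N-2$ and $k_i\le k\le k_{i+2}$. By monotonicity, $x_k$ satisfies
$$\Sigma:=\cp_1(W)/\epsilon+h+h^*\le\cp_{10N+5}(t)-t_i+5 .$$
Suppose that $t\ge t_j+1$ for exactly $l\ge1$ indices $j\in[i+2,N]$. These have $\xi_j=0$, so $60l\le h\le10l+26$, which is false. Hence
\begin{equation}\label{eq:floor}
t_i-5\le t<t_i+21,\qquad\Sigma\le26 .
\end{equation}
In particular $w^2\le26$, $W\le26\epsilon$, and $r_j<64$ for all $j$.

\textbf{These iterates are not stationary.} We use the coordinates $(t,w,\xi)$, which changes gradient norms by a bounded factor. Let $\zeta=1-\mu\chi'(h)\sum_i\beta(t-t_i)e^{-r_i}\in[1,2]$. Then $G_w=2\zeta w$ has the sign of $w$, so $|f_w|=|W_w|+\epsilon|G_w|$. Together with $|W_t|\le|W_w|$, this gives $\epsilon\|\nabla G\|\le3\|\nabla f\|$.

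We show that $\|\nabla G\|\ge c$. We may assume $|G_t|<\frac14$. Then $0<t-t_j<1$ for some $j$, and
\begin{equation}\label{eq:gate}
\tfrac12<\zeta B'(t-t_j)\cp_{60}(r_j)<\tfrac32 .
\end{equation}
So $r_j\ge c$. Writing $B$ for $B(t-t_j)$, we have
$$|\partial G/\partial\xi_j|\ge2\sqrt{r_j}\,\big(B\cp_{60}'(r_j)+\mu\chi(h)e^{-64}\big).$$
This is at least $c$ if $h\le1$. If $w^2+\sum_{l<j}r_l\ge\frac12$, then $\|\nabla G\|^2\ge4(w^2+\sum_{l<j}r_l)\ge2$. In the remaining case $B\cp_{60}(r_j)>\frac12$. If $r_j\le60$, then $B\ge1/120$ and again $|\partial G/\partial\xi_j|\ge c$. If $r_j>60$, then $B\le26/60$, so $B'\cp_{60}(r_j)\ge4B\cp_{60}(r_j)>2$. This contradicts \eqref{eq:gate}. Thus $\|\nabla f(x_k)\|\ge c\epsilon$ for all $k\le\min\{k_N,K\}$.

\textbf{Even gates are slow.} Let $i$ be even and $k_i\le k<k_{i+1}$. Suppose that $|t-t_i|\le3$ at $x_k$ and that $s=s_k$ is accepted. Both $x_k$ and $x_{k+1}$ satisfy \eqref{eq:floor} with $i-1$ in place of $i$. At both points,
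$$\sum_{j\le i-2}r_j\le26,\qquad r_{i-1},r_i<64,\qquad\xi_j=0\quad(j>i).$$
So the part of $s$ on which $G$ depends has norm at most $C$. By \eqref{eq:gradG} and \eqref{eq:floor}, the Taylor polynomial of $G$ at $x_k$ varies by at most $C$ along the step. Near $x_k$, the term $\cp_1(W)=(v-(t-t_i)^2)^2$ is a quartic, and so equals its own Taylor polynomial. Now \eqref{eq:vis} gives, for some $b\in\R$,
$$(w+\lambda b-\lambda^2s_t^2)^2\le C\epsilon\qquad(0\le\lambda\le1).$$
The second difference of $w+\lambda b-\lambda^2s_t^2$ at $\lambda=0,\frac12,1$ yields $|s_t|\le C\epsilon^{1/4}$.

The iterates must move from $|t-t_i|\le2$ to $t\ge t_i+8$, so $k_{i+1}-k_i\ge c\epsilon^{-1/4}$. Summing over even $i$ gives $k_N\ge c\epsilon^{-5/4}$. Taking $K$ just below this bound proves the theorem.
\end{proof}

\section{A Matching Upper Bound with SoS-Convex Models}\label{sec:upper}

In this section $p\ge4$. The method keeps its iterates near one level set, crossing from wall to wall of the sublevel set. Meanwhile it follows a much lower point $z$ between the walls. When the depth of $z$ is $S$, this point can advance by about $S^{1/4}$ and gain about $\epsilon S^{1/4}$ in depth. Each crossing loses about $S/d^2$. Balancing the two gives advances of length $(d^2\epsilon)^{1/3}$, in agreement with Theorem \ref{thm:degree}.

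\subsection{Descent Segments and Their Models}

\begin{definition}\textbf{(Descent)}
The segment $y\to y'$ is a \emph{$\delta$-descent} for a function $F$ if
$$F(y+\lambda(y'-y))\le F(y)-\delta\lambda\qquad(0\le\lambda\le1).$$
\end{definition}

\noindent The function need not be monotone along a descent. The first lemma allows us to choose segments in place of models.

\begin{lemma}\label{lem:real}\textbf{(Realizing a step)}
Let $S>0$, $A\ge1$ and $0<\kappa\le\frac12$. Suppose that
$$-AS\le T_p(x,\lambda s)-f(x)\le-\kappa S\lambda\qquad(0\le\lambda\le1).$$
Then $s$ is the unique minimizer of an SoS-convex polynomial $m\ge T_p(x,\cdot)$ with $m(0)=f(x)$. Its degree is at most $C_A\,\kappa^{-1/2}\log(1/\kappa)$, where $C_A$ depends only on $p$ and $A$.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Two Lemmas on Quartic Polynomials}

The constants in this subsection are absolute. The first lemma moves the low point.

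\begin{lemma}\label{lem:slack}\textbf{(Advancing the low point)}
Let $Q$ be a polynomial of degree at most four with $\|\nabla^4Q\|\le2$. Let $z\in\R^n$, $R,\be>0$ and $S=R^4$. There is $D$ with $\|D\|\le R$ such that $|Q(z+bD)-Q(z)|\le S/4$ for $0\le b\le1$, and
$$Q(z+D)\le Q(z)-c\min\{S,\be R\}\qquad\text{or}\qquad\|\nabla Q(z+D)\|\le\be/2 .$$
\end{lemma}

\begin{proof}
Assume $z=0$ and $Q(0)=0$. For a small constant $\sigma<\frac12$, let $\mathcal K$ be the compact set of all $s$ with $\|s\|\le\sigma R$ and $|Q(ts)|\le S/4$ for $t\in[-\frac12,\frac32]$. If $Q(ts)\le-\sigma S$ for some such $s$ and $t$, take $D=ts$.

Otherwise, consider $s\in\mathcal K$ with $Q(s)\le0$, and let $\phi(t)=Q(ts)$. The fourth difference gives
$$\phi(-\tfrac12)+6\phi(\tfrac12)+\phi(\tfrac32)=4\phi(0)+4\phi(1)+\tfrac1{16}\nabla^4Q[s]^4\le\sigma S .$$
All five values exceed $-\sigma S$, so all have size at most $8\sigma S$. By interpolation, $|\phi|\le C\sigma S<S/4$ on $[-\frac12,\frac32]$. Thus $s$ is interior to $\mathcal K$ unless $\|s\|=\sigma R$.

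Let $D$ minimize $Q(s)+\be\|s\|/2$ over $\mathcal K$. Then $Q(D)\le-\be\|D\|/2$. If $\|D\|=\sigma R$, the first alternative holds. Otherwise $D$ is interior, and $\|\nabla Q(D)\|\le\be/2$.
\end{proof}

The second lemma makes the iterates follow. In it, the low point moves from $(0,0)$ to $(0,1)$, and the coordinate $a$ runs from wall to wall.

\begin{lemma}\label{lem:zigzag}\textbf{(Crossing from wall to wall)}
Let $P(a,b)=\sum_{i=0}^4p_i(b)a^i$ have total degree at most four and coefficients of size at most $M\ge2$. Let $0<2\kappa\le\delta<1$, put $L=\log(M/\kappa)$, and assume that $\delta L$ is below a small constant. Suppose that:
\begin{itemize}
\item $|p_0(b)|\le\frac14$ and $\max_{i\ge1}|p_i(b)|\ge\frac1{48}$ for $0\le b\le1$;
\item $y_0=(a_0,0)$ satisfies $P(y_0)=1$, $P(0,0)=0$, and $y_0\to(0,0)$ is a $3\kappa$-descent on which $P\ge0$.
\end{itemize}
Then there are $2\kappa$-descents $y_0\to y_1\to\dots\to y_m$ with $m\le CL$, and a $\delta$-descent $y_m\to z^+$ along which $b$ is constant, such that one of the following holds:
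\begin{enumerate}
\item[(i)] $P(y_m)-P(z^+)\ge3$;
\item[(ii)] $P(y_m)-P(z^+)\ge1-P(0,1)-C\delta L$, and $y_m\to(0,1)$ is also a $\delta$-descent.
\end{enumerate}
On all these segments, $|a|$, $|b|$ and $|P|$ are at most $C$.
\end{lemma}

\begin{proof}
\textbf{Widths and windows.} Put $\ell(b)=\min_{i\ge1}|p_i(b)|^{-1/i}$, so that $\ell\le48$ on $[0,1]$. By equivalence of norms on quartics, there is a constant $A\ge1$ such that
\begin{equation}\label{eq:reach}
|P(a,b)-p_0(b)|\ge5\quad\text{for some }a\in[0,A\ell(b)]\text{ and for some }a\in[-A\ell(b),0].
\end{equation}
In particular $|a_0|\le48A$. Choose $h_0=c\kappa/M$ such that $2h_0|p_i'|\le\kappa$ and $2h_0|\partial_bP|\le\kappa$ on $[-48A,48A]\times[-1,2]$. Let $Z$ consist of $0$, $1$ and the real parts of the roots of those $p_1,\dots,p_4$ that are not identically zero. It has at most eight elements. For $b\in[0,1]$, define
$$h(b)=h_0+\dist(b,Z)/20,\qquad I(b)=[b-h(b),b+h(b)]\subset[-h_0,1+h_0].$$

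We claim that $|p_i(b')|\le2\ell(b)^{-i}$ for $b'\in I(b)$ and $i\ge1$. If $\dist(b,Z)\ge20h_0$, then passing from $b$ to $b'$ multiplies each of the at most three linear factors of $p_i$ by at most $1.1$ in modulus. Otherwise $h(b)\le2h_0$, and $p_i$ changes by at most $\kappa\le48^{-4}\le\ell(b)^{-i}$. This proves the claim. Hence, for $b'\in I(b)$,
\begin{equation}\label{eq:box}
P(a,b')<\tfrac12\ \text{ if }|a|\le\ell(b)/20,\qquad|P(a,b')|\le C\ \text{ if }|a|\le A\ell(b).
\end{equation}

\textbf{Guards.} Put $\theta=1/(20A)$. We say that $y=(a,b')$, with $a\ne0$, \emph{guards} $b$ if $|b'-b|\le(1-\theta)h(b)$ and every segment from $y$ to $\{0\}\times I(b)$ is a $2\kappa$-descent with $|P|\le C$. By the choice of $h_0$, the point $y_0$ guards $0$.

Suppose that $y$ guards $b<1$. By symmetry, assume that $y$ has $a<0$. Put
$$b^+=\min\{1,b+\theta h(b)/2\},\qquad\ell=\ell(b^+),\qquad v=P(y)-(20A+1)\delta .$$
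Since $h$ is $\frac1{20}$-Lipschitz, the repeated update $b\mapsto b^+$ reaches $1$ within $1+C\int_0^1db/h(b)\le CL$ steps. Each new guard will have value at least $v$. So we may assume throughout that $v\ge\frac34$ and $P(y)\le1$. The Lipschitz bound also gives
\begin{equation}\label{eq:overlap}
[b\pm(1-\theta)h(b)]\ \cup\ [b^+\pm(1-\theta)h(b^+)]\ \subset\ I(b)\cap I(b^+),
\end{equation}
where $[b\pm r]=[b-r,b+r]$.

Let $\Delta_t$ be the triangle with base $\{0\}\times I(b^+)$ and apex $(t,b^+)$. Increase $t$ from $0$ until $\tilde P=P-20\delta a/\ell$ first reaches $v$ on $\Delta_t$, or until $t=A\ell$. On the final triangle $\tilde P\le v$, so $P\le P(y)-\delta$.

Let $y^+$ be any point of this triangle whose $b$-coordinate lies in $[b^+\pm(1-\theta)h(b^+)]$. By \eqref{eq:overlap}, the segment $y\to y^+$ meets the axis $a=0$ inside $I(b)\cap I(b^+)$. Its first part is a $2\kappa$-descent, and its second part lies in the triangle. So $y\to y^+$ is a $2\kappa$-descent with $|P|\le C$. It remains to choose $y^+$.

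\textbf{Case 1: the value $v$ is reached.} Let $y^+=(a^+,b')$ be a point where this happens. By \eqref{eq:box}, $a^+>\ell/20$. Therefore
$$|b'-b^+|\le(1-a^+/t)h(b^+)\le(1-\theta)h(b^+).$$
The point $y^+$ maximizes $\tilde P$ on $\Delta_t$. Along a segment from $y^+$ to the base, this gives
$$P\le P(y^+)-20\delta\lambda a^+/\ell\le P(y^+)-\delta\lambda .$$
So these segments are $\delta$-descents, $y^+$ guards $b^+$, and $P(y^+)\ge v$. We continue from $y^+$.

\textbf{Case 2: the value $v$ is not reached.} Then $P\le1$ on $\Delta_{A\ell}$. By \eqref{eq:reach}, there is $z^+=(a_1,b^+)$ in the triangle with $P(z^+)\le p_0(b^+)-5$. Let $y^+=(a^+,b^+)$ maximize $P(a,b^+)+a/a_1$ over $0\le a\le a_1$. Then $P(y^+)-P(z^+)\ge4$, and $y^+\to z^+$ is a $(1-a^+/a_1)$-descent. Markov's inequality and \eqref{eq:box} give $1-a^+/a_1\ge c\ge\delta$. We stop, and (i) holds.

If Case 2 never occurs, we end with a guard $y_m=(a,b')$ of $1$, produced by Case 1. It has $P(y_m)\ge1-C\delta L$ and $|b'-1|\le h_0$. The point $z^+=(0,b')$ satisfies $P(z^+)\le P(0,1)+\kappa$, so (ii) holds.
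\end{proof}

\subsection{Overall Complexity Bound}

\begin{tcolorbox}
\begin{theorem}\label{thm:upper}\textbf{(Upper bound for degree $d$)}
Let $p\ge4$ and $d\ge\log(1/\epsilon)$. There is a convex Taylor method of degree $d$, with SoS-convex polynomial models, that terminates on every $f\in\F_p$ within
$$C\,\big(\epsilon^{-4/3}d^{-2/3}+\epsilon^{-5/4}\big)\log^{14}(1/\epsilon)$$
iterations. All its iterations are successful.
\end{theorem}
\end{tcolorbox}

\begin{proof}
We may assume $d\le1/\epsilon$. Put $\Lg=\log(1/\epsilon)$. All $o(\cdot)$ terms refer to $\epsilon\to0$ and are uniform in $f$ and $d$. The method runs in phases, and each phase consists of rounds.

\textbf{Scaling of a phase.} Let the phase start at $\bar x$, with $\|\nabla f(\bar x)\|>\epsilon$. Put
$$\Lambda=\max_{1\le j\le4}\|\nabla^jf(\bar x)\|^{1/(5-j)}\in(\epsilon^{1/4},1],\qquad F(y)=\Lambda^{-5}f(\bar x+\Lambda y),\qquad\be=\epsilon/\Lambda^4\in[\epsilon,1).$$
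The conditions on models and the ratio test are invariant under this scaling. So we work with $F$ and the tolerance $\be$.

Both $\nabla^4F$ and $\nabla^pF$ are $1$-Lipschitz, and $\|\nabla^iF\|\le1$ for $5\le i\le p$. Also $\|\nabla^iF(0)\|\le1$ for $1\le i\le4$, and $|\nabla^jF(0)[e]^j|=1$ for some $j\le4$ and some unit vector $e$. We keep $j$ and $e$ fixed during the phase. Let $Q_x$ be the fourth-order Taylor polynomial of $F$ about $x$, as a function of the point. For $x,y$ in the ball $\mathcal B$ of radius $1/20$ about the origin, Taylor's theorem gives
\begin{equation}\label{eq:wall}
\|\nabla^iQ_x(y)\|\le2\quad(1\le i\le4),\qquad|\nabla^jQ_x(y)[e]^j|\ge\tfrac12 .
\end{equation}
We check below that the phase stays in $\mathcal B$.

With a large constant $C_1$, set
$$\kappa=\max\Big\{C_1\frac{\log^2d}{d^2},\ \frac{\be^{1/4}}{\Lg^2}\Big\},\qquad R_*=\Lg^{-3}(\be/\kappa)^{1/3},\qquad S_*=R_*^4 .$$
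Then Lemma \ref{lem:real}, with constant $A$, gives models of degree at most $d$. Moreover,
\begin{equation}\label{eq:small}
\kappa\Lg=o(1),\qquad R_*=o(\kappa),\qquad\kappa\Lg=o(\be/R_*^3),\qquad S_*=o(\be).
\end{equation}

\textbf{Which segments can be taken.} Let $S=R^4\le2S_*$. Within distance $CR$ of $x$ we have $\|\nabla(F-Q_x)\|\le CR^4$. Consider a segment $y\to y+s$ in this region that is a $2\kappa S$-descent for $Q_x$, and on which $Q_x$ varies by at most $CS$. For $0\le\lambda\le1$, the three increments
$$Q_x(y+\lambda s)-Q_x(y),\qquad F(y+\lambda s)-F(y),\qquad T_p(y,\lambda s)-F(y)$$
differ by at most $CR^5\lambda=o(\kappa S)\lambda$. So Lemma \ref{lem:real} provides a model for the step $s$ at $y$. The predicted decrease is at least $\kappa S$ and its error is $o(\kappa S)$, so the step passes the ratio test.

\textbf{States.} A \emph{state of depth $S$} is the current iterate $x$ together with a point $z\in x+\R e$ such that:
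\begin{itemize}
\item $x\to z$ is a $3\kappa S$-descent for $Q_x$;
\item $Q_x(z)=Q_x(x)-S$, and $Q_x\ge Q_x(z)$ on the segment.
\end{itemize}

To obtain the first state, let $g=\nabla F(0)$ and $r=\epsilon^2$. Consider the points $y=-rg/\|g\|+ae$ with $|a|\le r/2$. Each has $-\frac32r\|g\|\le g^Ty\le-\frac12r\|g\|$, and the higher Taylor terms are $\mathcal O(r^2)=o(r\|g\|)$. So Lemma \ref{lem:real} applies to $0\to y$ with $S=r\|g\|$, and the step is accepted. By \eqref{eq:wall} and Markov's inequality, one of these points has $|e^T\nabla Q_0(y)|\ge cr^3$. We step to it and call it $x$. Then $|e^T\nabla F(x)|\ge c\epsilon^6$. For the appropriate sign, $z=x\pm\epsilon^7e$ gives a state of depth between $\epsilon^{14}$ and $3\epsilon^7<S_*$.

\textbf{A round.} Let $(x,z)$ be a state of depth $S=R^4<S_*$. Take $D$ from Lemma \ref{lem:slack} for $Q_x$, and put
$$P(a,b)=\big[Q_x(z+aRe+bD)-Q_x(z)\big]/S .$$
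By \eqref{eq:wall}, the coefficients of $P$ have size at most $M=2/S$, and $|p_j|\ge R^{j-4}/48\ge1/48$ on $[0,1]$. Also $L\le C\Lg$. So Lemma \ref{lem:zigzag} applies with $\delta=C_2\kappa$, for a constant $C_2$ fixed below. We take the steps $y_0\to\dots\to y_m$, of which there are at most $C\Lg$.

Suppose that (ii) holds and $\|\nabla Q_x(z+D)\|\le\be/2$. Then we also step to $z+D$. There $\|\nabla F\|\le\be/2+CS_*\le\be$, and the method terminates.

In all other cases, Lemma \ref{lem:slack} and \eqref{eq:small} show that $Q_x$ drops by at least $S+c\min\{S,\be R\}$ from the new iterate $x'=y_m$ to $z^+$. Replacing $Q_x$ by $Q_{x'}$ changes increments along this segment by $o(\kappa S)\lambda$. So, for $Q_{x'}$, the segment is a $(\delta-\kappa)S$-descent with drop at least
$$S':=S+c\min\{S,\be R\}\le2S,$$
for a smaller $c$. Let $z'$ be the first point on it where the drop equals $S'$. The polynomial varies by at most $CS$ on the segment. By Markov's inequality, $z'$ therefore lies at a fraction at least $c$ of the way along, with $c$ independent of $C_2$. For large $C_2$, the segment $x'\to z'$ is a $3\kappa S'$-descent. Thus $(x',z')$ is a state of depth $S'$.

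\textbf{End of the phase.} Once $S\ge S_*$, we take the step $x\to z$ and end the phase. This step reduces $F$ by at least $S_*/2$.

In rounds with $S\le\be R$, the depth grows geometrically. There are $\mathcal O(\Lg)$ such rounds, and their radii $R$ sum to $\mathcal O(R_*)$. In the other rounds, $S$ grows by $c\be R$ and $S^{3/4}$ grows by at least $c\be$. There are $\mathcal O(1+R_*^3/\be)$ of these, and their radii sum to $\mathcal O(S_*/\be)$. A round uses only points within $CR$ of its first iterate. By \eqref{eq:small} and induction, the whole phase stays within distance $o(1)$ of the origin, and hence in $\mathcal B$. The phase has $\mathcal O(1/\kappa)$ rounds and $\mathcal O(\Lg/\kappa)$ iterations.

\textbf{The total.} A complete phase reduces $f$ by at least $\Lambda^5S_*/2$. Its number of iterations per unit of decrease is at most
$$\frac{C\Lg}{\kappa\Lambda^5S_*}=C\Lg^{13}(\kappa\Lambda)^{1/3}\epsilon^{-4/3}\le C\Lg^{14}\big(\epsilon^{-4/3}d^{-2/3}+\epsilon^{-5/4}\big),$$
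because $\kappa\Lambda\le C_1\Lg^2d^{-2}+\epsilon^{1/4}$. The total decrease is at most $1$. The last, incomplete phase adds at most $C\Lg/\kappa\le C\Lg^3\epsilon^{-1/4}$ iterations.
\end{proof}

\begin{remark}\textbf{(What is counted)}
Theorem \ref{thm:upper} bounds evaluations only. The method uses the constants of Assumption \ref{ass}, and it solves nonconvex problems to choose $e$ and $D$. Its role is to show that the lower bounds cannot be raised by a power of $1/\epsilon$ when $d\ge\log(1/\epsilon)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For order $p\ge4$ and degree $d\ge\log(1/\epsilon)$, the evaluation complexity of deterministic convex Taylor methods on $\F_p$ is $\epsilon^{-4/3}d^{-2/3}+\epsilon^{-5/4}$, up to logarithmic factors. Requiring SoS-convexity costs at most these factors.

The $\mathcal O(\epsilon^{-2})$ bound of \cite{CZ} cannot be improved by retuning its radial regularizer. At fixed degree, which is the setting of polynomial-size SDPs, no other regularizer takes the exponent below $4/3$. For $p=4$, the optimal rate is reached, up to logarithms, at degree about $\epsilon^{-1/8}$ and not before. For $p\ge5$ it is not reached at any degree. Models that are tractable without being convex, such as those of \cite{ZC26,CZ26}, are not subject to these restrictions.

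We have not proved an upper bound matching Theorem \ref{thm:degree} for $d<\log(1/\epsilon)$, and we have not tried to minimize the logarithmic factor. Theorem \ref{thm:any} is proved only for deterministic methods in high dimension.

\appendix
\section{Proof of Lemma \ref{lem:real}}\label{app}

\begin{proof}
Let $\phi(\lambda)=[T_p(x,\lambda s)-f(x)]/S$, $\alpha=-\phi'(0)\ge\kappa$ and $\tilde\phi=\phi+\alpha\lambda$. The polynomial $\phi$ has degree at most $p$ and is bounded by $A$ on $[0,1]$. So there is $L=L(p,A)\ge1$ such that
$$\alpha\le L,\qquad|\phi'|\le L\ \text{ and }\ |\tilde\phi|\le L\lambda^2\ \text{ for }|\lambda|\le2,\qquad|\tilde\phi|\le L\lambda^{2p}\ \text{ for }|\lambda|\ge1 .$$
Put $\tau=\kappa/(96L)$. For $t\ge1+\tau/2$ we have
$$\Ch_\nu(t)\ge\tfrac12\big(t+\sqrt{t^2-1}\big)^\nu\ge\tfrac12t^\nu\big(1+\sqrt{\tau/2}\big)^\nu .$$
We can therefore choose $\nu\ge2p$, with $\nu\le C\tau^{-1/2}\log(1/\tau)$, such that
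\begin{equation}\label{eq:cheb}
\Ch_\nu(t)\ge\tau^{-2}t^\nu\qquad(t\ge1+\tau/2).
\end{equation}

\textbf{Two convex polynomials.} Let $J$ and $V$ vanish at $0$ together with their first derivatives, and let
$$J''(\lambda)\propto\Ch_\nu(1+\tau-\lambda)^2,\qquad V''(\lambda)\propto\Ch_\nu(\lambda)^2,\qquad J'(1)=V'(1)=1 .$$
Both are convex and nonnegative.

By \eqref{eq:cheb} and $|\Ch_\nu|\le1$ on $[-1,1]$, the probability density $J''$ on $[0,1]$ has mass at most $2\tau$ outside $[0,\tau]$. Its mean is therefore at most $3\tau$. It is also decreasing on $(-\infty,\tau]$. Hence
$$J\ge\frac{\lambda^2}{4\tau}\ \ (\lambda\le\tau),\qquad J\ge\frac\lambda4\ \ (\lambda\ge\tau),\qquad J\ge\lambda-3\tau\ \ (\lambda\in\R),$$
where the last bound uses the tangent at $1$.

We claim that
\begin{equation}\label{eq:J}
(\alpha-\kappa/2)J\ge\tilde\phi\qquad\text{on }[-2,1+2\tau].
\end{equation}
For $-2\le\lambda\le\alpha/(8L)$, the first two bounds on $J$ give $\frac\alpha2J\ge L\lambda^2\ge\tilde\phi$. For $\alpha/(8L)\le\lambda\le1+2\tau$, the hypothesis and $|\phi'|\le L$ give $\phi\le-\frac34\kappa\lambda$. In this range $3\alpha\tau\le\kappa\lambda/4$, so
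$$(\alpha-\kappa/2)J\ge(\alpha-\kappa/2)\lambda-3\alpha\tau\ge(\alpha-\tfrac34\kappa)\lambda\ge\tilde\phi .$$
This proves \eqref{eq:J}.

Next, $V$ is even and $V''\ge\Ch_\nu^2$. For $|\lambda|\ge1+2\tau$ we have $(|\lambda|-\tau)^2\ge|\lambda|$, and \eqref{eq:cheb} gives
\begin{equation}\label{eq:V}
\frac\kappa4V(\lambda)\ge\frac{\kappa\tau^2}8\Ch_\nu(|\lambda|-\tau)^2\ge\frac{\kappa}{8\tau^2}\lambda^{2p}\ge\tilde\phi(\lambda)+\lambda^{2p}.
\end{equation}

Define
$$\mu(\lambda)=-\alpha\lambda+(\alpha-\kappa/2)J(\lambda)+\frac\kappa4V(\lambda)+\frac\kappa8\lambda^2 .$$
Then $\mu(0)=0$, $\mu'(1)=0$ and $\mu''\ge\kappa/4$. By \eqref{eq:J} and \eqref{eq:V}, $\mu-\phi\ge c'(\lambda^2+\lambda^{2p})$ on $\R$ for some $c'>0$.

\textbf{The model.} Write a general vector as $\lambda s+w$ with $w\perp s$, and let $g=\nabla f(x)$. Put
$$m(\lambda s+w)=f(x)+S\mu(\lambda)+(1-\lambda)g^Tw+H\big(\|w\|^2+\|w\|^{2p}\big).$$
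This polynomial has degree at most $2\nu+2$, and it satisfies $m(0)=f(x)$ and $\nabla m(s)=0$.

The difference $m-T_p(x,\cdot)$ equals $S(\mu-\phi)+H(\|w\|^2+\|w\|^{2p})$ plus monomials in $(\lambda,w)$ that do not depend on $H$. Each of these has total degree between $2$ and $p$ and contains a factor of $w$. By Young's inequality, the difference is nonnegative for large $H$.

For large $H$, the quadratic form $S\kappa\lambda^2/8-\lambda g^Tw+H\|w\|^2$ is also positive definite. The rest of $m$ is the sum of an affine function, a convex polynomial in $\lambda$, and $H\|w\|^{2p}$. So $m$ is SoS-convex and strongly convex, and $s$ is its unique minimizer.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACZ} A. A. Ahmadi, A. Chaudhry and J. Zhang. Higher-order Newton methods with polynomial work per iteration. \emph{Adv. Math.} 452:109808, 2024.
\bibitem{Ban} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7, 1938.
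\bibitem{BGMST} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'inez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.} 163, 2017.
\bibitem{CaiZCZ} Y. Cai, W. Zhu, C. Cartis and G. Zardini. A globally convergent third-order Newton method via unified semidefinite programming subproblems. arXiv:2603.09682, 2026.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{CZ} C. Cartis and W. Zhu. Global convergence of high-order regularization methods with sums-of-squares Taylor models. arXiv:2404.03035, 2024.
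\bibitem{CZ26} C. Cartis and W. Zhu. When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697, 2026.
\bibitem{Jarre} F. Jarre. On Nesterov's smooth Chebyshev--Rosenbrock function. \emph{Optim. Methods Softw.} 28, 2013.
\bibitem{MS} J. J. Mor\'e and D. C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.} 4, 1983.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Math. Program.} 186, 2021.
\bibitem{Riv} T. J. Rivlin. \emph{Chebyshev Polynomials}. Second edition, Wiley, 1990.
\bibitem{tVdK} L. ter Voert and E. de Klerk. Further analysis and extension of the higher-order Newton method of Ahmadi, Chaudhry, and Zhang. arXiv:2609.01001, 2026.
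\bibitem{ZC26} W. Zhu and C. Cartis. Sufficiently regularized nonnegative quartic polynomials are sum-of-squares. arXiv:2601.20418, 2026.
\end{thebibliography}

\end{document}
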